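# A Short Proof of Kernel Shape Renormalization in Globally Gated Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Sompolinsky found that Bayesian learning in a globally gated deep linear network (GGDLN) of finite width is kernel regression with a kernel reshaped by matrix order parameters. Their derivation uses Fourier integrals over auxiliary fields and a formal saddle point. We give a short rigorous proof for every depth. One polar decomposition per layer rewrites the network as a linear model in renormalized gatings, with the order parameters appearing as Gram matrices of the weights. This single identity gives the partition function, the predictor statistics and the meaning of the order parameters, exactly and at finite size. The thermodynamic limit then follows from Laplace's method whenever the Hamiltonian has a dominant minimum. We also identify a term missing from the original variance formula. It vanishes for typical test inputs, but not for all inputs.

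## 1 Introduction

Few neural networks have a Bayesian posterior that can be computed when the number of examples $P$ is comparable to the width $N$. The Gaussian process (GP) description [1] sends $N\to\infty$ at fixed $P$. Deep linear networks can be treated at $P\sim N$ by back-propagating kernel renormalization [2], but with a single output their kernel is only rescaled. Li and Sompolinsky [3] introduced GGDLNs as a nonlinear family in which the kernel also changes shape, and their method has since been applied to attention [4].

The derivation in [3] introduces $P$ Fourier variables and, for each layer, evaluates a determinant and inserts a pair of conjugate matrix fields. Two further calculations give the predictor and the interpretation of the order parameter. More direct arguments are known for networks without gatings. Zavatone-Veth and Pehlevan [5] condition on the upper layers to obtain a mixture of GPs, and Hanin and Zlokapa [6] compute the single-output evidence exactly. The closest work is that of Bassetti et al. [7], who show that fully connected and convolutional linear networks are Gaussian mixtures over independent Wishart matrices. Their result is an identity in law, formulated through characteristic functions; see also [8].

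We take the Wishart mixture viewpoint from [5, 7]. Our tool, absorbing an orthonormal frame into the next Gaussian matrix, is classical for products of random matrices [9]. What we add is that it turns the GGDLN calculation into an algebraic identity between functions of the weights. No transform, auxiliary field or determinant identity is needed, and all depths are treated together.

First we state the exact finite-width result and its thermodynamic limit. Second we give the predictor statistics. The complete proof is in Appendix A. Appendix B examines the hypotheses.

## 2 Globally gated deep linear networks

A GGDLN has $L$ hidden layers of width $N$ and arbitrary fixed gatings $g(x)\in\mathbb R^M$. For $x\in\mathbb R^{N_0}$,

$$
x_1=\frac{W_1x}{\sqrt{N_0}},\qquad
x_l=\frac1{\sqrt{NM}}\sum_{m=1}^M g_m(x)W_l^m x_{l-1}\quad(2\le l\le L),\qquad
f(x)=\frac{g(x)^\top a\,x_L}{\sqrt{NM}}, \tag{1}
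$$

where $a\in\mathbb R^{M\times N}$. We assume $N\ge M^L$.

**Posterior distribution of the weights:** Under the prior, all weights are i.i.d. $\mathcal N(0,\sigma^2)$. Given data $(x^\mu,Y^\mu)_{\mu\le P}$, the posterior at temperature $T$ reweights the prior by

$$(2\pi T)^{-P/2}\exp\Big[-\frac1{2T}\sum_\mu\big(f(x^\mu)-Y^\mu\big)^2\Big].$$

The partition function $Z$ is the prior mean of this factor, and $\langle\cdot\rangle$ denotes the posterior average. As in [3], the main case is $T=0$. The posterior is then the prior conditioned on zero training error, and $Z$ is the prior density of the outputs at $Y$.

**Infinite-width kernel:** Put

$$K_0(x,x')=\frac{\sigma^2}{N_0}x^\top x',\qquad K_{GP}(x,x')=\Big(\frac{\sigma^2}{M}g(x)^\top g(x')\Big)^LK_0(x,x').$$

A bold $\mathbf K$ denotes a kernel's $P\times P$ matrix on the training inputs. We work below capacity, meaning that $\mathbf K_{GP}$ is invertible.

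## 3 Kernel shape renormalization theory at finite width

Let $U=(U_1,\dots,U_L)$, with $U_l$ positive definite of size $M^l$. Define the renormalized gatings and kernel by

$$
\tilde g_0=1,\qquad \tilde g_l=U_l^{1/2}(g\otimes\tilde g_{l-1}),\qquad
\tilde K(x,x')=M^{-L}\,\tilde g_L(x)^\top\tilde g_L(x')\,K_0(x,x'). \tag{2}
$$

The effective Hamiltonian is

$$
H(U)=\frac12Y^\top\tilde{\mathbf K}^{-1}Y+\frac12\log\det\tilde{\mathbf K}
+\frac N2\sum_{l=1}^L\Big(\frac{\operatorname{Tr}U_l}{\sigma^2}-\log\det U_l\Big). \tag{3}
$$

With $\tilde k^\mu(x)=\tilde K(x,x^\mu)$, set

$$
\bar f_U(x)=\tilde k(x)^\top\tilde{\mathbf K}^{-1}Y,\qquad
v_U(x)=\tilde K(x,x)-\tilde k(x)^\top\tilde{\mathbf K}^{-1}\tilde k(x). \tag{4}
$$

Finally, let $J(U)=\prod_l(\det U_l)^{-(M^l+1)/2}$.

**Theorem 1 (exact solution).** *At $T=0$,*

$$Z=c_N\int e^{-H(U)}J(U)\,dU,$$

*where $c_N$ depends only on $N,P,M,L,\sigma$. There are explicit functions $U_l$ of the weights, with $U_1=aa^\top/N$, whose posterior density is proportional to $e^{-H}J$ whenever this integral is finite. Given $U$, the predictor $f(x)$ is Gaussian with mean $\bar f_U(x)$ and variance $v_U(x)$. The same holds for $T>0$, with $\tilde{\mathbf K}+TI$ in place of $\tilde{\mathbf K}$.*

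For one hidden layer the idea fits in a line. Write $a=\sqrt N\,U_1^{1/2}O$, where $O$ has orthonormal rows. Then $f(x)=(U_1^{1/2}g)^\top(OW_1)\,x/\sqrt{MN_0}$, and $OW_1$ is again a Gaussian matrix, independent of $a$.

**Thermodynamic limit:** Now fix $M,L,\sigma$ and let $N\to\infty$ with $P=O(N)$. Replacing the integral by one saddle point presupposes that this point dominates. To state this, let $\psi(s)=s-1-\log s$, and let $S(U,U')$ be the sum of $\psi(s)$ over the eigenvalues $s$ of all the matrices $(U_l')^{-1}U_l$.

> **(DS) Dominant saddle.** For constants $c,C>0$ independent of $N$, the Hamiltonian has a minimizer $U^*$ with eigenvalues in $[1/C,C]$, and $H(U)-H(U^*)\ge cN\,S(U,U^*)$ for all $U$.

This says that the minimum is unique, nondegenerate and confining, uniformly in $N$. It holds automatically when $L=1$, $\limsup P/N<1$ and $Y^\top\mathbf K_{GP}^{-1}Y=O(N)$ (Appendix B.2). Some such condition is necessary, because the conclusion below can fail when minima are tied (Appendix B.3).

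**Theorem 2 (order parameters).** *Under (DS),*

$$\log(Z/c_N)=-H(U^*)+O(\log N),\qquad \langle|U-U^*|^2\rangle=O(1/N).$$

*In particular, $(U_1^*)_{mn}=\langle\frac1N\sum_i a_{m,i}a_{n,i}\rangle+o(1)$. The point $U^*$ solves $\nabla H=0$. For $L=1$, with $\mathbf g$ the $P\times M$ matrix of training gatings and $\circ$ the entrywise product, this equation reads*

$$
\frac{U_1}{\sigma^2}=I-\frac1{NM}U_1^{1/2}\mathbf g^\top
\Big[\big(\tilde{\mathbf K}^{-1}-\tilde{\mathbf K}^{-1}YY^\top\tilde{\mathbf K}^{-1}\big)\circ\mathbf K_0\Big]\mathbf g\,U_1^{1/2}. \tag{5}
$$

We have corrected three misprints in [3]. The deeper layers in (1) are normalized by $N$ rather than $N_0$, the double sum in the deep kernel is the inner product in (2), and the left side of (5) carries $\sigma^{-2}$.

## 4 Generalization

The generalization error at $x$ is determined by the mean and variance of $f(x)$. Define

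$$\Delta(x)=\nabla\bar f_U(x)^\top(\nabla^2H)^{-1}\nabla\bar f_U(x)\Big|_{U=U^*}\ \ge 0,$$

where derivatives are taken in $U$.

**Theorem 3 (predictor statistics).** *Assume (DS).*

*(a) Uniformly over inputs with $K_{GP}(x,x)\le C$,*

$$\langle f(x)\rangle=\bar f_{U^*}(x)+o(1),\qquad
\langle\delta f(x)^2\rangle=v_{U^*}(x)+\Delta(x)+o(1). \tag{6}$$

*(b) Suppose the training inputs are drawn i.i.d. from a distribution $\rho$ on which $K_{GP}(x,x)\le C$. Then $\mathbb E_{x\sim\rho}\Delta(x)=O(P^{-1/2})$ in probability.*

The mean formula of [3] thus holds at every such input. The variance formula of [3], which is (6) without $\Delta$, holds on average over test inputs, and for all but a vanishing fraction of them.

The term $\Delta$ is the limit of the between-component variance of the GP mixture, which appears for ungated networks in [5]. It is lost if $U$ is frozen before the generating function is differentiated. Appendix B.3 gives an input with $v_{U^*}=1$ and $\Delta=1/2$, so it cannot be omitted at every $x$.

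## 5 Discussion

The proof explains each ingredient of the theory. The order parameter $U_l$ is the Gram matrix of a layer's weights, restricted to the directions that reach the output. Its size is $M^l$ because each gated layer multiplies the number of these directions by $M$. The last term of (3) is the Wishart log-density, up to the factor $J$.

The passage to a single saddle has the limitations of Laplace's method. We verify (DS) only for $L=1$ and $P<N$. Elsewhere it is a condition on the explicit finite-dimensional function (3), which [3] leaves implicit. Appendix B.2 relaxes it to allow degenerate minima, and Theorem 1 does not need it at all. As in [3], the results describe the equilibrium distribution and not gradient descent.

# Supplementary Information

## A Derivation of the theory

We quote one classical result [10, Theorems 3.1.4 and 3.2.1].

> **Wishart's formula.** If $B$ is $D\times N$ with $N\ge D$ and i.i.d. $\mathcal N(0,\sigma^2/N)$ entries, then $U=BB^\top$ is almost surely positive definite, with density proportional to $(\det U)^{(N-D-1)/2}e^{-N\operatorname{Tr}U/2\sigma^2}$.

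### A.1 Kernel shape renormalization (Theorem 1)

**Polar decomposition of the layers.** Start from $B_1=a/\sqrt N$. Given the $M^l\times N$ matrix $B_l$, write

$$B_l=U_l^{1/2}O_l,\qquad U_l=B_lB_l^\top,\qquad O_lO_l^\top=I.$$

For $l<L$, let $B_{l+1}$ be the vertical stack of the $M$ blocks $O_lW^m_{L+1-l}/\sqrt N$. Finally, put $V=O_LW_1$.

Each $O_l$ has orthonormal rows and depends only on the layers already used. Conditionally on those layers, its product with a new weight matrix therefore has i.i.d. $\mathcal N(0,\sigma^2)$ entries. Hence, under the prior, $B_1,\dots,B_L,V$ are independent Gaussian matrices, and each $U_l$ has the Wishart density.

By (1) and (2), $f(x)=M^{-1/2}\tilde g_1^\top O_1x_L$, and for $l<L$,

$$
\tilde g_l^\top O_l\,x_{L+1-l}
=M^{-1/2}(g\otimes\tilde g_l)^\top B_{l+1}\,x_{L-l}
=M^{-1/2}\,\tilde g_{l+1}^\top O_{l+1}\,x_{L-l}.
$$

Iterating down to the first layer gives

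$$
f(x)=\frac{\tilde g_L(x)^\top V\,x}{\sqrt{M^LN_0}}. \tag{7}
$$

Thus, given $U$, the prior on $f$ is a centered GP with kernel $\tilde K$.

**Bayes' rule.** Put $R_0=1$ and $R_l=(I_M\otimes R_{l-1})U_l^{1/2}$, so that $\tilde g_l=R_l^\top g^{\otimes l}$. Then

$$
\tilde K(x,x')=\phi(x)^\top Q\,\phi(x'),\qquad
Q=R_LR_L^\top\otimes I_{N_0},\qquad
\phi(x)=\frac{\sigma\,g(x)^{\otimes L}\otimes x}{\sqrt{M^LN_0}}. \tag{8}
$$

Here $Q\succ0$, and $K_{GP}$ is the case $Q=\sigma^{2L}I$. So $\tilde{\mathbf K}$ is invertible because $\mathbf K_{GP}$ is.

Given $U$, the likelihood of $Y$ is the $\mathcal N(0,\tilde{\mathbf K}+TI)$ density. Multiplying it by the $L$ Wishart densities gives $c_Ne^{-H}J$. Conditioning the GP on the data gives (4). ∎

### A.2 Thermodynamic limit (Theorem 2)

Below, $b,c,C$ are positive constants independent of $N$, which may change from line to line. We write $S=S(U,U^*)$ and regard $U$ as a point of $\mathbb R^d$, with $d$ fixed. The inequalities $\psi(s)\ge\frac14\min\{(s-1)^2,|s-1|\}$ and $s+1/s\le Ce^{\psi(s)}$ give

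$$
S\ge c\min\{|U-U^*|^2,|U-U^*|\},\qquad \|U_l^{\pm1}\|,\ \|Q^{\pm1}\|,\ J(U)\le Ce^{bS}. \tag{9}
$$

**Saddle-point equation.** The minimizer is an interior point, so $\nabla H(U^*)=0$. For $L=1$ we have $d\tilde{\mathbf K}=M^{-1}(\mathbf g\,dU_1\,\mathbf g^\top)\circ\mathbf K_0$, and

$$2\,dH=\operatorname{Tr}\big[(\tilde{\mathbf K}^{-1}-\tilde{\mathbf K}^{-1}YY^\top\tilde{\mathbf K}^{-1})\,d\tilde{\mathbf K}\big]+N\operatorname{Tr}\big[(\sigma^{-2}I-U_1^{-1})\,dU_1\big].$$

Setting this to zero gives (5). For any $L$, scaling $U_1$ scales $\tilde{\mathbf K}$ by the same factor. Stationarity in that direction gives, at $U^*$,

$$Y^\top\tilde{\mathbf K}^{-1}Y=P-NM+N\operatorname{Tr}U_1^*/\sigma^2\le CN. \tag{10}$$

**Uniform smoothness.** Let $\Phi$ have rows $\phi(x^\mu)^\top$, and whiten the data:

$$\Psi=(\Phi\Phi^\top)^{-1/2}\Phi,\qquad y=(\Phi\Phi^\top)^{-1/2}Y,\qquad A=\Psi Q\Psi^\top.$$

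The rows of $\Psi$ are orthonormal, so $\|A^{\pm1}\|\le\|Q^{\pm1}\|$. Up to an additive constant, the first two terms of $2H$ equal $y^\top A^{-1}y+\log\det A$. By (10), $|y|^2\le CN$. Also,

$$
\bar f_U=\phi^\top\theta,\qquad \theta=Q\Psi^\top A^{-1}y,\qquad
v_U=\phi^\top(Q-Q\Psi^\top A^{-1}\Psi Q)\phi. \tag{11}
$$

The matrix $R_LR_L^\top$ is a fixed smooth function of $U$. Differentiating these expressions therefore produces only products of bounded operators, together with traces of such products over $P\le CN$ dimensions. For $|\phi(x)|\le C$ we conclude:

> **(★)** The derivatives of orders one to three of $H/N$, $\theta/\sqrt N$ and $v_U(x)$ are bounded on a ball of fixed radius around $U^*$. By (9), $|\theta|/\sqrt N$ and $v_U(x)$ are at most $Ce^{bS}$ everywhere.

**Laplace's method.** Put $\xi=\sqrt N(U-U^*)$ and $\Gamma=\nabla^2H(U^*)/N$. By (DS), (9) and (★), $cI\preceq\Gamma\preceq CI$. The posterior density of $\xi$ is proportional to

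$$p_N(\xi)=e^{H(U^*)-H(U)}J(U)/J(U^*),$$

extended by zero outside the positive definite cone.

For fixed $\xi$, Taylor's theorem and (★) give $p_N(\xi)-e^{-\xi^\top\Gamma\xi/2}\to0$. For fixed $b$ and large $N$, (DS) and (9) give

$$p_N(\xi)\,e^{bS}\le Ce^{-cNS}\le Ce^{-c|\xi|}.$$

By dominated convergence, $\int p_N$ stays between two positive constants, and for each fixed $j$,

$$
\langle\xi\rangle=o(1),\qquad \langle\xi\xi^\top\rangle=\Gamma^{-1}+o(1),\qquad \langle|\xi|^je^{bS}\rangle=O(1). \tag{12}
$$

Since $Z=c_Ne^{-H(U^*)}J(U^*)N^{-d/2}\int p_N$ and $U_1=aa^\top/N$, Theorem 2 follows. ∎

### A.3 Generalization (Theorem 3)

**Mean and variance.** Apply Taylor's theorem inside the ball of (★), and the global bounds outside it. This gives, for all $U$,

$$
\begin{aligned}
\bar f_U&=\bar f_{U^*}+N^{-1/2}\,\nabla\bar f_{U^*}\!\cdot\xi+O\big(N^{-1/2}|\xi|^2e^{bS}\big),\\
v_U&=v_{U^*}+O\big(N^{-1/2}|\xi|\,e^{bS}\big),
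\end{aligned}
$$

where $N^{-1/2}\nabla\bar f_{U^*}$ is bounded. By Theorem 1, $\langle f\rangle=\langle\bar f_U\rangle$ and $\langle\delta f^2\rangle=\langle v_U\rangle+\operatorname{Var}\bar f_U$. Inserting (12) proves (a).

**Typical test inputs.** Since $\Phi\theta=Y$ for every $U$, each vector $h_j=N^{-1/2}\partial_j\theta(U^*)$ lies in $\ker\Phi$. It is bounded by (★). Put $\Sigma=\mathbb E_\rho\,\phi\phi^\top$ and $\hat\Sigma=\Phi^\top\Phi/P$. Using $\Gamma\succeq cI$ and $\hat\Sigma h_j=0$,

$$
\mathbb E_\rho\Delta\le C\sum_{j=1}^d h_j^\top\Sigma h_j=C\sum_{j=1}^d h_j^\top(\Sigma-\hat\Sigma)h_j\le C\|\Sigma-\hat\Sigma\|_F.
$$

For i.i.d. training inputs, $\mathbb E\|\Sigma-\hat\Sigma\|_F^2\le\mathbb E_\rho|\phi|^4/P\le C/P$. This proves (b). ∎

## B Additional results on the hypotheses

Nothing in this appendix is used in Appendix A. We write $S_0(U)=S(U,(\sigma^2I)_l)$.

### B.1 The limit $T\to0$

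In [3], $T$ is set to zero under the integral. We check that, under (DS) and for each large $N$, the $T=0$ quantities above are indeed the limits as $T\downarrow0$. Here $C'$ may depend on $N$ and the data.

Let $\ell_T(U)$ be the $\mathcal N(0,\tilde{\mathbf K}+TI)$ density at $Y$, so the integrand is proportional to $\ell_Te^{-NS_0/2}J$. Since $S\ge cS_0-C$, (DS) gives

$$\ell_0\le C'e^{(1/2-\eta)NS_0}$$

for some $\eta\in(0,\frac12)$ independent of $N$.

The matrices $Q_l=R_lR_l^\top$ range over all positive definite tuples as $U$ does. The eigenvalues of $U_l$ are the min–max values of the quotient $z^\top Q_lz/z^\top(I_M\otimes Q_{l-1})z$. Let $U^t$ correspond to the tuple $Q_l+t\sigma^{2l}I$, $l\ge1$. For $l\ge2$, this change moves the quotient, and hence each eigenvalue, towards $\sigma^2$. Also $U_1^t=U_1+t\sigma^2I$. Therefore

$$S_0(U^t)\le S_0(U)+Mt,\qquad \tilde{\mathbf K}(U^t)=\tilde{\mathbf K}(U)+t\mathbf K_{GP}.$$

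Take $t=T/\lambda_{\min}(\mathbf K_{GP})$, and let $\kappa$ be the condition number of $\mathbf K_{GP}$. Then $\tilde{\mathbf K}+TI\preceq\tilde{\mathbf K}(U^t)\preceq\kappa(\tilde{\mathbf K}+TI)$. For $T\le1$ it follows that

$$\ell_T(U)\le\kappa^{P/2}\ell_0(U^t)\le C'e^{(1/2-\eta)NS_0(U)}.$$

The quantities $J$, $|U|$, $|\bar f_U|$ and $v_U$ are at most $C'e^{bS_0}$, uniformly in $T$. Dominated convergence applies.

### B.2 The dominant saddle condition

**One hidden layer.** Let $L=1$, $\limsup P/N<1$ and $Y^\top\mathbf K_{GP}^{-1}Y\le CN$. If $s$ is the least eigenvalue of $U/\sigma^2$, then $\tilde{\mathbf K}\succeq s\mathbf K_{GP}$ and $\log s\ge-1-S_0$. Thus

$$2H(U)-2H(\sigma^2I)\ge(N-P)S_0(U)-CN.$$

So a minimizer $U^*$ exists and lies in a fixed compact set.

The map $U\mapsto\tilde{\mathbf K}$ is linear and order preserving. The second derivative of $\log\det\tilde{\mathbf K}$ along a symmetric matrix $E$ therefore satisfies

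$$-\operatorname{Tr}\big[(\tilde{\mathbf K}^{-1}\tilde{\mathbf K}(E))^2\big]\ge-P\|U^{-1/2}EU^{-1/2}\|^2\ge-P\operatorname{Tr}\big[(U^{-1}E)^2\big].$$

Hence $\log\det\tilde{\mathbf K}-P\log\det U$ is convex. So is $Y^\top\tilde{\mathbf K}^{-1}Y$, and therefore so is $H+\frac{N-P}2\log\det U$. The tangent inequality for this function at $U^*$ reads $H(U)-H(U^*)\ge\frac{N-P}2S$, which is (DS).

**Degenerate minima.** For any $L$, suppose the inequality in (DS) is known only on each set $\{S\ge\varepsilon\}$, with a constant $c_\varepsilon>0$. Statement (★) still holds, so the ball of radius $N^{-1/2}$ about $U^*$ contributes at least $cN^{-d/2}$ to $\int e^{H(U^*)-H}J$. The set $\{S\ge\varepsilon\}$ contributes an exponentially small amount, even with an extra factor $Ne^{bS}$.

Consequently the formula for $\log Z$ persists, and $\langle|U-U^*|^2\rangle\to0$. Moreover, (6) holds with $\Delta=0$ at every input for which $\nabla\bar f_U(x)$ stays bounded on a fixed ball about $U^*$.

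### B.3 Two examples

Take $L=1$, $M=2$, $\sigma=1$, $N_0=P$ and $x^\mu=\sqrt{2P}\,e_\mu$. Then $\tilde{\mathbf K}$ is diagonal, with entries $g(x^\mu)^\top Ug(x^\mu)$.

**Tied minima.** Use three groups of $2N$ examples, with gatings $(1,0),(0,1),(1,1)$ and labels $\varepsilon,\varepsilon,1$ respectively. Put $q_y(u)=y^2/u+\log u$ and $w=U_{11}+U_{22}+2U_{12}$. Then

$$H/N=q_\varepsilon(U_{11})+q_\varepsilon(U_{22})+q_1(w)+\tfrac12(\operatorname{Tr}U-\log\det U).$$

This function is independent of $N$ and has a nonempty compact set of minimizers.

If $U_{11}=U_{22}$, then $w\le4U_{11}$, so $H/N\ge2\log(w/4)+q_1(w)\ge-C$ uniformly in $\varepsilon$. At $U=\operatorname{diag}(1,\varepsilon^2)$, however, $H/N=\log\varepsilon+O(1)$. For small fixed $\varepsilon>0$, every minimizer therefore has $U_{11}\ne U_{22}$. By symmetry $\langle U_{11}\rangle=\langle U_{22}\rangle$, so $\langle aa^\top/N\rangle$ stays away from all minimizers.

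**A nonzero variance correction.** Use $P=N/2$ examples, all with gating $(1,0)$ and label $1$. Then (DS) holds by B.2, and

$$2H=P\,q_1(U_{11})+N(\operatorname{Tr}U-\log\det U),\qquad U^*=I.$$

Take the test input $x=P^{-1/2}\sum_\mu x^\mu$, which has the same norm as the training inputs, with $g(x)=(0,1)$. Then

$$\bar f_U(x)=\sqrt P\,U_{12}/U_{11},\qquad v_U(x)=U_{22}-U_{12}^2/U_{11}.$$

At $U^*$ we have $\partial^2H/\partial U_{12}^2=N$, and the mixed derivatives involving $U_{12}$ vanish. Hence $\Delta(x)=P/N=1/2$. The posterior variance tends to $3/2$, whereas $v_{U^*}(x)=1$.
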